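# A Fourth-Root Law for the Depth of Manifold Filter-Combine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find out how much depth a point cloud can support, we determine the worst-case discretization error of Manifold Filter-Combine Networks (MFCNs). For normalized networks of depth $\ell\ge2$ implemented on an $\epsilon$-graph, this error is $\min\{1,\ell^{1/4}\epsilon^{1/2}\}$ up to constant factors. The upper and lower bounds hold on every smooth closed connected manifold, for every smooth positive density and every smooth nonconstant input. No bandlimiting is assumed. We also give a fixed two-layer ReLU network with bandlimited input that violates the previously stated rate $\mathcal O(\ell\epsilon)$.

## 1. Introduction

Geometric deep learning (Bronstein et al., 2017) builds neural networks on graphs and manifolds. A manifold neural network alternates pointwise activations with filters that are functions of a Laplacian $\mathcal L$. In practice the manifold is known only through $n$ samples, so $\mathcal L$ is replaced by a graph Laplacian. Each layer then makes an error, and one wants to know how these errors accumulate.

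Chew et al. (2023) gave a bound that is exponential in the depth $\ell$ and asked whether linear dependence is possible. Johnson et al. (2023, 2024) introduced MFCNs. For normalized weights, Lipschitz filters and bandlimited inputs, Theorem 2 of the latter paper states the bound $\mathcal O(\ell\epsilon)$, where $\epsilon\sim(\log n/n)^{1/(d+4)}$ is the radius of the graph and $d$ is the dimension of the manifold.

Activations, however, create high frequencies. Levie et al. (2021) treat these through spectral projections and decay assumptions, and Wang et al. (2023) by restricting the filters. Koke et al. (2026) prove transferability beyond bandlimited signals for their architectures. Tandon et al. (2026) prove convergence at fixed depth for bounded continuous filters. We know of no earlier matching bounds in depth and sample size for MFCNs.

In this work, we prove that the worst-case error is

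$$\Theta\big(\min\{1,\ell^{1/4}\epsilon^{1/2}\}\big).$$

The dependence on depth therefore improves from linear to a fourth root, and no further. Convergence is uniform over networks exactly when $\ell=o(\epsilon^{-2})$, which is the square of the depth allowed by a linear bound. The dependence on $\epsilon$, on the other hand, must be weakened: the bound $\mathcal O(\ell\epsilon)$ fails at depth two if only the inputs are bandlimited.

## 2. Background

### 2.1 Graph Laplacians and Their Continuum Limits

Calder and García Trillos (2022) proved that fixed eigenpairs of the $\epsilon$-graph Laplacian converge at rate $\epsilon$. García Trillos et al. (2025) obtained the rate $\epsilon^2\log(1/\epsilon)$ for Lipschitz kernels, together with a minimax lower bound. We borrow their idea of measuring consistency in a discrete $H^{-1}$ norm. We need an estimate that is uniform over test functions, has no logarithm, and identifies the leading bias, so we prove one in Appendix B.

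### 2.2 Numerical Schemes with Rough Data

Dispersion limits the accuracy of linear difference schemes on rough data (Brenner et al., 1975). Our lower bound uses the same mechanism on a random graph, with the roughness supplied by an activation.

Our upper bound adapts the doubling of variables that Kružkov (1970) and Kuznetsov (1976) developed for conservation laws. It also uses the fact that nonexpansive activations do not increase Dirichlet energy, familiar from work on oversmoothing (Cai and Wang, 2020). Spectral filters satisfy no maximum principle. We handle them with an identity of IMS type (see Simon, 1983) and commutator estimates in the spirit of Aleksandrov and Peller (2010).

## 3. Methods

### 3.1 Spectral Convolution on Manifolds and Graphs

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge1$. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density $\rho$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and set

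$$\mathcal Lf=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla f),\qquad \mathcal B=I+\mathcal L,\qquad \|f\|_{H^s}=\|\mathcal B^{s/2}f\|.$$

Let $p_\tau(x,y)\ge0$ be the kernel of $e^{-\tau\mathcal L}$ with respect to $\mu$.

Draw $x_1,\dots,x_n$ independently from $\mu$, and write $i\sim j$ if $|x_i-x_j|<\epsilon$. We assume throughout that

$$\epsilon=\epsilon_n\to0,\qquad \epsilon\ge c_0(\log n/n)^{1/(d+4)}\quad\text{for some }c_0>0.\tag{1}$$

The graph Laplacian is

$$\mathbf L_n\mathbf x(i)=\frac{c_\epsilon}{n}\sum_{j\sim i}(\mathbf x(i)-\mathbf x(j)),\qquad c_\epsilon=\frac{d+2}{v_d\epsilon^{d+2}},$$

where $v_d$ is the volume of the unit ball in $\mathbb R^d$. We put $P_nf(i)=f(x_i)$ and place the normalization in the norm, $\|\mathbf x\|_n^2=\frac1n\sum_i|\mathbf x(i)|^2$. Finally, let $\mathbf B_n=I+\mathbf L_n$ and $\|\mathbf x\|_{H^s_n}=\|\mathbf B_n^{s/2}\mathbf x\|_n$. For a deterministic $f\in L^2(\mu)$, the vector $P_nf$ is defined almost surely and $\mathbb E\|P_nf\|_n^2=\|f\|^2$.

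All statements are for sufficiently large $n$. The constants $c,C>0$ may depend on $\mathcal M$, $\rho$, $c_0$ and the input. Neither they nor the threshold for $n$ depend on the network, its depth or its width.

### 3.2 Normalized Manifold Filter-Combine Networks

A filter $w:[0,\infty)\to[-1,1]$ is *normalized* if it is 1-Lipschitz. Given an input $F=(f^{(0)}_k)_k$ with finitely many channels, a *normalized MFCN* computes

$$f^{(\ell+1)}_k=\sigma^{(\ell)}_k\Big(\sum_{j,i}a^{(\ell)}_{k,j,i}\,w^{(\ell)}_{j,i}(\mathcal L)f^{(\ell)}_i\Big),\qquad\sum_{j,i}|a^{(\ell)}_{k,j,i}|\le1,\tag{2}$$

with normalized filters and 1-Lipschitz activations. The activations may contain biases. Merging the two combination steps of Johnson et al. (2024), under their normalization for linear depth dependence, gives a layer of this form. The examples below are also MFCNs in their original sense.

**Example 1 (Ripple Networks).** Fix an input channel $f$, a frequency $\nu\ge1$ and an integer $t\ge1$. The first layer outputs two copies of $T_\nu(f)$, where

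$$T_\nu(z)=\pi/\nu-\operatorname{dist}\big(z,(2\pi/\nu)\mathbb Z\big).$$

Each of the next $t$ layers uses the identity activation and filters the two channels by

$$w_1(\lambda)=\Big(\frac{2+\cos t\lambda}3\Big)^{1/t},\qquad w_2(\lambda)=\Big(\frac{2+\sin t\lambda}3\Big)^{1/t},$$

respectively. Any further layers act as the identity. These filters are normalized, since $0<w_k\le1$ and $|w_k'|\le\frac1t\cdot3\cdot\frac t3=1$.

**Example 2 (A Two-Layer ReLU Network).** Let $f$ be smooth, and suppose that $0$ is a regular value attained by $f$. By Sard's theorem, $f$ can be taken to be an eigenfunction minus a constant, which is bandlimited. The first layer outputs $f_+=\max\{f,0\}$. The second outputs the four channels $(\pm\cos(\mathcal L)f_+)_+$ and $(\pm\sin(\mathcal L)f_+)_+$.

### 3.3 Sharp Rates on Point Clouds

The discrete network starts from $\mathbf x^{(0)}_k=P_nf^{(0)}_k$ and follows (2) with $\mathbf L_n$ in place of $\mathcal L$. For a fixed input, define

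$$\operatorname{Err}(\ell,n)=\sup\ \max_k\Big(\mathbb E\|\mathbf x_k^{(\ell)}-P_nf_k^{(\ell)}\|_n^2\Big)^{1/2},$$

where the supremum is over all normalized MFCNs of depth $\ell$.

Adding up the errors of the layers by the triangle inequality costs a factor $\ell$. We instead compare the discrete signal at $x_i$ with the continuum signal at all points within about $\sqrt\tau$ of $x_i$. Let

$$\Phi_\tau(\mathbf x,f)=\frac1n\sum_{i=1}^n\int p_\tau(x_i,y)\,|\mathbf x(i)-f(y)|^2\,d\mu(y),$$

$$\mathcal E(\mathbf x,f)=\|\mathbf x\|_{H^1_n}^2+\|f\|_{H^1}^2,\qquad \mathcal G_\tau=\Phi_\tau+\tau\mathcal E.$$

Activations that fix zero cannot increase $\mathcal G_\tau$. Our first result shows that a filter increases it very little.

**Theorem 1.** There is an event $\Omega_n$ of probability $1-\mathcal O(n^{-9})$ on which

$$\mathcal G_\tau\big(w(\mathbf L_n)\mathbf x,\,w(\mathcal L)f\big)\le\mathcal G_\tau(\mathbf x,f)+C\frac{\epsilon^2}{\tau}\,\mathcal E(\mathbf x,f)$$

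for all $\tau\in[\epsilon,1]$, all normalized filters $w$, all $\mathbf x\in\mathbb R^n$ and all $f\in H^1$.

After $\ell$ layers the squared error is thus $\mathcal O(\tau+\ell\epsilon^2/\tau)$, and we may choose $\tau=\epsilon\sqrt\ell$. Our main result says that the resulting bound is sharp.

**Theorem 2.** Let $F$ be smooth, with at least one nonconstant channel. Then for all $\ell\ge2$,

$$c\min\{1,\ell^{1/4}\epsilon^{1/2}\}\le\operatorname{Err}(\ell,n)\le C\min\{1,\ell^{1/4}\epsilon^{1/2}\}.$$

The lower bound is attained by a network from Example 1. If $\ell\ge C\log(1/\epsilon)$, it also holds when all activations are required to have the form $z\mapsto|z+b|$.

For $\epsilon\sim(\log n/n)^{1/(d+4)}$, the error has order $\min\{1,\ell^{1/4}(\log n/n)^{1/(2d+8)}\}$. It tends to zero if and only if $\ell=o\big((n/\log n)^{2/(d+4)}\big)$.

Informally, an activation can create an oscillation of frequency $\omega$ and amplitude $1/\omega$. The graph shifts the corresponding eigenvalues by about $\epsilon^2\omega^4$, and $\ell$ filters can detect a shift of size $1/\ell$. Equating these gives $1/\omega=\ell^{1/4}\epsilon^{1/2}$.

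The extremal networks in Theorem 2 depend on $n$. The next one does not.

**Theorem 3.** With probability $1-\mathcal O(\epsilon^{1/3})$, the network of Example 2 satisfies

$$\max_{1\le k\le4}\|\mathbf x_k^{(2)}-P_nf_k^{(2)}\|_n\ge c\,\epsilon^{3/4}.$$

For a bandlimited input, Theorem 2 of Johnson et al. (2024) would give $\mathcal O(\epsilon)$ here. Its proof applies an estimate for bandlimited functions to the hidden features, which need not be bandlimited. Theorem 3 does not contradict their single-filter theorem, or the variant in which all filters have a fixed bandwidth.

## Appendix A. Further Details on Normalized MFCNs

Both $w(\mathcal L)$ and $w(\mathbf L_n)$ multiply constants by $w(0)$. On the zero input, the two implementations therefore produce the same constant features. Subtracting these constants from all features leaves the error unchanged. It replaces each activation $\sigma$ by one of the form $z\mapsto\sigma(z+b)-\sigma(b)$. For upper bounds we may thus assume that every activation fixes zero.

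Under this assumption, no step of a layer increases the maximum over channels of $\|\mathbf x_k\|_n$, of $\|f_k\|_{H^1}$, or of $\mathcal E(\mathbf x_k,f_k)$. For filters this is the spectral theorem, and for combinations it is the triangle inequality. For activations it follows from $|\sigma(z)|\le|z|$, $|\sigma(z)-\sigma(z')|\le|z-z'|$ and $|\nabla\sigma(f)|\le|\nabla f|$.

Since $\mathcal G_\tau^{1/2}$ is a norm on pairs $(\mathbf x,f)$, the same reasoning shows that combinations and activations do not increase $\max_k\mathcal G_\tau(\mathbf x_k,f_k)$.

## Appendix B. Auxiliary Results

We use two standard facts. First, for integers $s\ge0$, the norm $\|\cdot\|_{H^s}$ is equivalent to the usual Sobolev norm. Second, the small-time expansion of the heat kernel (Berline et al., 1992, Chapter 2) gives

$$|\nabla_x^jp_\tau(x,y)|\le C\tau^{-(d+j)/2}e^{-c\operatorname{dist}(x,y)^2/\tau}+C,\qquad0<\tau\le1,\quad 0\le j\le2.\tag{3}$$

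For an integer $m\ge d$, define

$$N_s(u)=\|u\|_{H^s}+\epsilon^{2m}\|u\|_{H^{s+3m}},\qquad R=\mathbf L_nP_n-P_n\mathcal L.$$

By the spectral theorem,

$$N_s(e^{-\tau\mathcal L}f)\le C\|e^{-\tau\mathcal L/2}f\|_{H^s}\qquad\text{for }\tau\ge\epsilon^{4/3}.\tag{4}$$

**Proposition 4.** There are an integer $m=m(d)$, an event $\Omega_n$ of probability $1-\mathcal O(n^{-9})$, and a differential operator

$$\mathcal V=-\frac1{2(d+4)}\mathcal L\rho^{-1}\mathcal L+\mathcal V',$$

with $\mathcal V'$ smooth, independent of $n$ and of order at most three, such that the following hold on $\Omega_n$ for all smooth $u,u'$.

(a) $\|P_nu\|_{H^s_n}\le CN_s(u)$ for $s=0,1$.

(b) $|\langle P_nu,P_nu'\rangle_n-\langle u,u'\rangle|\le C\epsilon^2\sum_{j=0}^2N_j(u)N_{2-j}(u')$.

(c) $\sup_y|\frac1n\sum_ip_\tau(x_i,y)-1|\le C\epsilon^2/\tau$ for all $\tau\in[\epsilon,1]$.

(d) $\|Ru-\epsilon^2P_n\mathcal Vu\|_{H^{-1}_n}\le C\epsilon^2N_2(u)+C\epsilon^4N_6(u)$.

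(e) $\|Ru\|_{H^{-1}_n}\le C\epsilon^2N_3(u)$.

**Proof.** It suffices to treat real functions. Increasing $m$ only increases $N_s$, up to a constant. Moreover, $\epsilon^2N_{s+3}\le CN_s$ if $m$ is raised by one on the right. We raise $m$ a bounded number of times below.

*Step 1: the bias.* Let

$$\mathcal L_\epsilon u(x)=c_\epsilon\int_{|y-x|<\epsilon}(u(x)-u(y))\,d\mu(y).$$

For $\xi\in T_x\mathcal M$ we have $|\exp_x\xi-x|^2=|\xi|^2+\mathcal O(|\xi|^4)$. By Taylor's formula this equals $\xi^{\top}G(x,\xi)\xi$, with $G$ smooth, symmetric and equal to $I+\mathcal O(|\xi|^2)$. Taking $G^{1/2}\xi$ as a new variable gives a chart $\Psi_x$, smooth in $x$, with

$$|\Psi_x(\xi)-x|=|\xi|,\qquad\Psi_x(\xi)=\exp_x(\xi+\mathcal O(|\xi|^3)).$$

In this chart, the domain of integration is the ball $|\xi|<\epsilon$, and $\mu$ has density $\rho(x)+\nabla\rho(x)\cdot\xi+\mathcal O(|\xi|^2)$.

Expand the integrand to degree five. Odd terms integrate to zero, and the terms of degree two give $\mathcal Lu$. The terms of degree four give $\epsilon^2\mathcal Vu$, where $\mathcal V$ has principal part

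$$-\frac{(d+2)\rho}{24v_d}\int_{|\xi|<1}(\xi\cdot\nabla)^4\,d\xi=-\frac{\rho}{8(d+4)}\Delta^2.$$

So $\mathcal V$ has the stated form. With $B(x,r)$ denoting a geodesic ball, we obtain

$$|(\mathcal L_\epsilon u-\mathcal Lu-\epsilon^2\mathcal Vu)(x)|\le C\epsilon^4\|u\|_{C^6(B(x,2\epsilon))}.\tag{5}$$

*Step 2: the event.* Let $Q_a$ be the Voronoi cells of a maximal $\epsilon/10$-separated subset of $\mathcal M$, and let $B_a$ be the concentric balls of radius $3\epsilon$. Then $\mu(Q_a)\asymp\epsilon^d$, and the $B_a$ have bounded overlap. The rescaled Sobolev inequality on each ball gives

$$[u]_j:=\Big(\sum_a\epsilon^d\|u\|_{C^j(B_a)}^2\Big)^{1/2}\le C\sum_{i=0}^d\epsilon^i\|u\|_{H^{j+i}}\le CN_j(u).\tag{6}$$

Let $\mu_n$ be the empirical measure. If $|h|\le C$, then Bernstein's inequality and (1) give, with probability at least $1-n^{-11}$,

$$\Big|\int_{Q_a}h\,d(\mu_n-\mu)\Big|\le C\sqrt{\frac{\epsilon^d\log n}n}+C\frac{\log n}n\le C\epsilon^{d+2}.\tag{7}$$

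Let $\iota_1,\dots,\iota_D$ be the coordinate functions. Define $\Omega_n$ as the event that (7) holds for every cell and each of the following bounded functions:

- $1$, $\iota_p$ and $\mathcal L_\epsilon\iota_p$;
- $x\mapsto\epsilon^{-d-1}\int_{Q_b}\mathbf 1_{|x-y|<\epsilon}\,(x-y)_p\,d\mu(y)$, for each cell $Q_b$;
- $y\mapsto\mathbf 1_{|y-x_i|<\epsilon}\,((y-x_i)/\epsilon)^\alpha$, for each $i$ and each multi-index with $1\le|\alpha|\le5$.

For the last family we condition on $x_i$, whose removal changes the average by $\mathcal O(1/n)$. There are $\mathcal O(n^2)$ conditions, so $\Omega_n$ has the stated probability. On $\Omega_n$, every cell contains $\asymp n\epsilon^d$ samples, and every degree is at most $Cn\epsilon^d$. Together with (6), this gives (a).

Expanding a function $g$ to first order on each cell and using (7), we get

$$\Big|\int g\,d(\mu_n-\mu)\Big|\le C\epsilon^2\sum_a\epsilon^d\|g\|_{C^2(B_a)}.$$

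Taking $g=uu'$ and applying Cauchy–Schwarz gives (b). Taking $g=p_\tau(\cdot,y)$ and using (3) gives (c).

*Step 3: fluctuations of the coordinates.* Let $\Xi=\mathbf L_nP_n-P_n\mathcal L_\epsilon$, so that

$$\Xi u(i)=c_\epsilon\int_{|y-x_i|<\epsilon}(u(x_i)-u(y))\,d(\mu_n-\mu)(y).$$

By (7), $|\Xi\iota_p(i)|\le C\epsilon$. Let

$$W(\mathbf z)=\frac1n\sum_i|\mathbf z(i)|+\frac1{n^2\epsilon^{d+1}}\sum_{i\sim j}|\mathbf z(i)-\mathbf z(j)|.$$

We claim that

$$|\langle\mathbf z,\Xi\iota_p\rangle_n|\le C\epsilon^2W(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^n.\tag{8}$$

Let $z_a$ be the mean of $\mathbf z$ over the samples in $Q_a$, and let $\bar z=\sum_az_a\mathbf 1_{Q_a}$. Each cell is a clique, so $\frac1n\sum_i|\mathbf z(i)-\bar z(x_i)|\le C\epsilon W(\mathbf z)$. We may therefore replace $\mathbf z$ by $P_n\bar z$ on the left of (8).

If $Q_a\cup Q_b$ has diameter less than $\epsilon$, it is also a clique, and

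$$|z_a-z_b|\le C(n\epsilon^d)^{-2}\sum_{x_i\in Q_a,\ x_j\in Q_b}|\mathbf z(i)-\mathbf z(j)|.$$

Write $a\approx b$ if the two cells are at Euclidean distance less than $\epsilon$. Following a minimizing geodesic joins any such pair by a chain of boundedly many cells, in which consecutive unions have diameter less than $\epsilon$. Each link belongs to boundedly many chains. Hence

$$\epsilon^{d-1}\sum_{a\approx b}|z_a-z_b|+\epsilon^d\sum_a|z_a|\le CW(\mathbf z).\tag{9}$$

Now put

$$I_{ab}=\iint_{Q_a\times Q_b}\mathbf 1_{|x-y|<\epsilon}\,(x-y)_p\,d(\mu_n\otimes\mu_n-\mu\otimes\mu).$$

Then $I_{ab}=-I_{ba}$. Writing the measure as $\mu_n\otimes(\mu_n-\mu)+(\mu_n-\mu)\otimes\mu$ and using (7) gives $|I_{ab}|\le C\epsilon^{2d+3}$. Finally,

$$\langle P_n\bar z,\Xi\iota_p\rangle_n=\frac{c_\epsilon}2\sum_{a\approx b}(z_a-z_b)I_{ab}-\sum_az_a\int_{Q_a}\mathcal L_\epsilon\iota_p\,d(\mu_n-\mu).$$

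The claim follows from (7) and (9).

*Step 4: general functions.* Extend $u$ to a neighborhood of $\mathcal M$ by the nearest-point projection, and expand it to degree five at $x_i\in Q_a$. By (7),

$$\Big|\Xi u(i)-\sum_{p=1}^D\partial_pu(x_i)\,\Xi\iota_p(i)\Big|\le C\sum_{j=2}^5\epsilon^j\|u\|_{C^j(B_a)}+C\epsilon^4\|u\|_{C^6(B_a)}.$$

For $\mathbf y\in\mathbb R^n$, let $\mathbf z(i)=\mathbf y(i)\partial_pu(x_i)$. The product rule for differences, the degree bound and Cauchy–Schwarz give $W(\mathbf z)\le C\|\mathbf y\|_{H^1_n}[u]_2$. By (8), duality and (6),

$$\|\Xi u\|_{H^{-1}_n}\le C\sum_{j=2}^5\epsilon^jN_j(u)+C\epsilon^4N_6(u)\le C\epsilon^2N_2(u)+C\epsilon^4N_6(u).$$

Combining this with (5) proves (d).

By (a) and (d), every smooth $h$ satisfies

$$\|Rh\|_{H^{-1}_n}\le C\epsilon^2N_4(h)+C\epsilon^4N_6(h)\le CN_1(h).$$

Take $h=\mathcal B^{-1}\mathcal Vu$. Then $P_n\mathcal Vu=\mathbf B_nP_nh-Rh$, so $\|P_n\mathcal Vu\|_{H^{-1}_n}\le CN_1(h)\le CN_3(u)$. Inserting this into (d) proves (e). ∎

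For a linear map $Y:L^2(\mu)\to\mathbb R^n$, write

$$\delta_gY=g(\mathbf L_n)Y-Yg(\mathcal L),\qquad\delta Y=\mathbf L_nY-Y\mathcal L.$$

Norms of maps are operator norms. The first estimate below is an instance of the operator Hölder estimates of Aleksandrov and Peller (2010). We give a proof that covers both.

**Lemma 5.** Let $w$ be normalized and $v=\sqrt{1-w^2}$. If $Y$ vanishes on all but finitely many eigenspaces of $\mathcal L$, then

$$\|\delta_vY\|\le C\|Y\|^{1/2}\|\delta Y\|^{1/2},\qquad\|\delta_w\delta_wY\|\le C\|\delta Y\|,$$

with an absolute constant $C$.

**Proof.** In eigenbases of $\mathbf L_n$ and $\mathcal L$, the operation $\delta_g$ multiplies the entry $Y_{ab}$ by $g(\lambda_a^n)-g(\lambda_b)$. Choose a smooth $\zeta$ supported in $\frac12\le|z|\le2$, with $\sum_{r\in2^{\mathbb Z}}\zeta(z/r)=1$ for $z\ne0$. Let $Y_r$ have entries $\zeta((\lambda_a^n-\lambda_b)/r)Y_{ab}$. Then $\delta_gY=\sum_r\delta_gY_r$.

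By Fourier inversion, $Y_r$ is an integral of the maps $e^{\mathrm i\theta\mathbf L_n/r}Ye^{-\mathrm i\theta\mathcal L/r}$ against a fixed integrable function of $\theta$. The same argument applies with $\zeta(z)/z$ in place of $\zeta$ and $\delta Y/r$ in place of $Y$. Thus

$$\|Y_r\|\le C\min\{\|Y\|,\|\delta Y\|/r\}.$$

Suppose the entries of $Z$ vanish when $|\lambda_a^n-\lambda_b|>2r$. Grouping the eigenvalues into intervals of length $2r$ makes $Z$ block tridiagonal. On each block we may subtract a constant from $g$ without changing $\delta_gZ$. Treating the three block diagonals separately gives

$$\|\delta_gZ\|\le6\|Z\|\sup_{|z-z'|\le4r}|g(z)-g(z')|.$$

This applies to $Z=Y_r$ and to $Z=\delta_wY_r$. Since $|v(z)-v(z')|\le\sqrt{2|z-z'|}$, we obtain

$$\|\delta_vY\|\le C\sum_r\sqrt r\min\{\|Y\|,\|\delta Y\|/r\},\qquad\|\delta_w\delta_wY\|\le C\sum_r\frac{\min\{1,r\}^2}{r}\|\delta Y\|.$$

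Summing the geometric series proves the lemma. ∎

## Appendix C. The Proof of Theorem 1

We work on the event $\Omega_n$ of Proposition 4. Let $K=P_ne^{-\tau\mathcal L}$ and $q(y)=\frac1n\sum_ip_\tau(x_i,y)$. Then

$$\Phi_\tau(\mathbf x,f)=\|\mathbf x\|_n^2-2\langle\mathbf x,Kf\rangle_n+\int qf^2\,d\mu.\tag{10}$$

By Jensen's inequality and Proposition 4(c), $\|K\|^2\le\sup q\le C$. Put $v=\sqrt{1-w^2}$ and $X=\mathbf B_n^{-1/2}K\mathcal B^{-1/2}$. We first show that

$$\|\delta_w\delta_wX\|\le C\epsilon^2/\tau,\qquad\|\delta_vX\|\le C\epsilon.\tag{11}$$

For $j\ge0$, let $\Pi_j$ and $\Pi_j^n$ be the spectral projections of $\mathcal B$ and $\mathbf B_n$ onto $[2^j,2^{j+1})$. We have $\delta(X\Pi_j)=\mathbf B_n^{-1/2}Re^{-\tau\mathcal L}\mathcal B^{-1/2}\Pi_j$. Proposition 4(e) and (4) give

$$\|\delta(X\Pi_j)\|\le C\epsilon^22^je^{-\tau2^{j-1}}.\tag{12}$$

These bounds sum to at most $C\epsilon^2/\tau$, so Lemma 5 gives the first part of (11).

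For the second part, let $X_{ij}=\Pi_i^nX\Pi_j$. Then $\|X_{ij}\|\le C2^{-(i+j)/2}$. By Lemma 5 and (12),

$$\|\delta_vX_{ij}\|\le C\epsilon\,2^{(j-i)/4}.$$

Blocks with the same value of $i-j$ have orthogonal domains and orthogonal ranges. Summing over $i-j\ge-1$, the blocks with $i\ge j-1$ contribute at most $C\epsilon$.

For the remaining blocks, set $Z_j=\sum_{i\le j-2}X_{ij}$. Then $\|Z_j\mathcal B\|\ge2^j\|Z_j\|$, while $\|\mathbf B_nZ_j\|\le2^{j-1}\|Z_j\|$. Hence

$$\|Z_j\|\le2^{1-j}\|\delta Z_j\|\le C\epsilon^2e^{-\tau2^{j-1}}.$$

Since $\|\delta_vZ_j\|\le2\|Z_j\|$, these blocks contribute at most $C\epsilon^2/\tau\le C\epsilon$. This proves (11).

Now abbreviate $w\mathbf x=w(\mathbf L_n)\mathbf x$ and $wf=w(\mathcal L)f$, and likewise for $v$. Because $w^2+v^2=1$,

$$\mathcal E(w\mathbf x,wf)+\mathcal E(v\mathbf x,vf)=\mathcal E(\mathbf x,f).\tag{13}$$

For the same reason, (10) gives

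$$\begin{aligned}&\Phi_\tau(w\mathbf x,wf)+\Phi_\tau(v\mathbf x,vf)-\Phi_\tau(\mathbf x,f)\\&\quad=\langle\mathbf x,(\delta_w\delta_wK)f\rangle_n+\langle\mathbf x,(\delta_v\delta_vK)f\rangle_n+\int(q-1)\big((wf)^2+(vf)^2-f^2\big)\,d\mu.\end{aligned}$$

By (11) and Proposition 4(c), the first and third terms on the right are at most $C\epsilon^2\tau^{-1}\mathcal E(\mathbf x,f)$. The second term equals

$$\langle v\mathbf x,(\delta_vK)f\rangle_n-\langle\mathbf x,(\delta_vK)vf\rangle_n.$$

By (11), it is at most

$$C\epsilon\,\mathcal E(v\mathbf x,vf)^{1/2}\mathcal E(\mathbf x,f)^{1/2}\le\tau\,\mathcal E(v\mathbf x,vf)+C\frac{\epsilon^2}\tau\mathcal E(\mathbf x,f).$$

Discarding $\Phi_\tau(v\mathbf x,vf)\ge0$ and using (13) proves the theorem. ∎

## Appendix D. The Proof of Theorem 2

### D.1 The Upper Bound

We center the activations as in Appendix A. Then $\|\mathbf x_k^{(\ell)}\|_n\le C$ and $\|f_k^{(\ell)}\|_{H^1}\le C$ for every sample, so $\operatorname{Err}(\ell,n)\le C$. It remains to treat $\ell\epsilon^2\le1$. Put $\tau=\epsilon\sqrt\ell\in[\epsilon,1]$.

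For an input channel $f$, the function $h_x=(f-f(x))^2$ vanishes at $x$. Hence $e^{-\tau\mathcal L}h_x(x)\le\tau\|\mathcal Lh_x\|_\infty\le C\tau$, and so $\Phi_\tau(P_nf,f)\le C\tau$. On $\Omega_n$, Proposition 4(a) gives $\mathcal E(P_nf,f)\le C$. By Appendix A, this bound on $\mathcal E$ persists in all layers.

Theorem 1 and Appendix A now show that each layer increases $\max_k\mathcal G_\tau$ by at most $C\epsilon^2/\tau$. By Jensen's inequality, on $\Omega_n$,

$$\|\mathbf x_k^{(\ell)}-P_ne^{-\tau\mathcal L}f_k^{(\ell)}\|_n^2\le\mathcal G_\tau(\mathbf x_k^{(\ell)},f_k^{(\ell)})\le C\tau+C\frac{\ell\epsilon^2}\tau\le C\tau.\tag{14}$$

Off $\Omega_n$, the left side is at most $C\tau^{-d/2}\le Cn$, by (3). This adds $\mathcal O(n^{-8})\le C\tau$ to its expectation. Finally,

$$\mathbb E\|P_n(e^{-\tau\mathcal L}-I)f_k^{(\ell)}\|_n^2=\|(e^{-\tau\mathcal L}-I)f_k^{(\ell)}\|^2\le\tau\|f_k^{(\ell)}\|_{H^1}^2\le C\tau.$$

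Therefore $\operatorname{Err}(\ell,n)^2\le C\epsilon\sqrt\ell$. ∎

### D.2 The Lower Bound

Let $\Pi_{>r}$ be the spectral projection of $\mathcal B$ onto $(r^2,\infty)$. For $s\in\{1,\frac32\}$ and $A,\omega\ge2$, call $g$ *$(s,\omega,A)$-rough* if

$$\|g\|_{H^1}\le A,\qquad\|\Pi_{>r}g\|\le Ar^{-s}\ \text{ for all }r>0,\qquad\|\Pi_{>\omega}g\|\ge A^{-1}\omega^{-s}.\tag{15}$$

We first show that activations create rough features.

**Lemma 6.** Let $f$ be smooth and nonconstant. There are constants $M$ and $A$ such that the following hold for all sufficiently large $\omega$.

(i) $T_{M\omega}(f)$ is $(1,\omega,A)$-rough.

(ii) If $f$ is as in Example 2, then $f_+$ is $(\frac32,\omega,A)$-rough.

**Proof.** In case (i) let $g=T_\nu(f)$ with $\nu\ge1$, and in case (ii) let $g=f_+$. In both cases $\|g\|_{H^1}\le C$ uniformly in $\nu$. This gives the second condition of (15) in case (i).

In case (ii), $\mu(|f|\le h)\le Ch$. For $r\ge1$, mollify the ReLU at scale $1/r$ and compose with $f$. The resulting function $g_r$ satisfies $\|g-g_r\|\le Cr^{-3/2}$ and $\|\mathcal Bg_r\|\le Cr^{1/2}$. Hence $\|\Pi_{>r}g\|\le Cr^{-3/2}$. For $r<1$ this bound is trivial.

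For all large $\nu$, we now construct a smooth $\psi$ with

$$\|\psi\|\le C,\qquad\|\mathcal L\psi\|\le C\nu^2,\qquad|\langle g,\mathcal L\psi\rangle|\ge c\nu^{2-s}.\tag{16}$$

In case (i), take $\psi=\cos(\nu f)$. Then

$$\langle g,\mathcal L\psi\rangle=\frac\nu2\int|\sin\nu f|\,|\nabla f|^2\rho\,d\mu.$$

This is at least $c\nu$, because $|\sin z|\ge(1-\cos2z)/2$ and

$$\int\cos(2\nu f)|\nabla f|^2\rho\,d\mu=\nu^{-1}\langle\sin2\nu f,\mathcal Lf\rangle\to0.$$

In case (ii), take $\psi=\nu^{1/2}\beta(\nu f)$, where $\beta\in C_c^\infty(\mathbb R)$ and $\beta(0)=1$. The first two bounds in (16) follow from $\mu(|f|\le h)\le Ch$. The third follows from the coarea formula, since

$$\nu^{-1/2}\langle g,\mathcal L\psi\rangle=\frac12\int_{f>0}\nu\beta'(\nu f)|\nabla f|^2\rho\,d\mu\ \longrightarrow\ -\frac12\int_{f=0}|\nabla f|\rho^2\,d\mathcal H^{d-1}\ne0.$$

Summing the second condition of (15) over dyadic bands gives $\|\mathcal L(I-\Pi_{>\omega})g\|\le C\omega^{2-s}$. So (16) implies

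$$c\nu^{2-s}\le C\omega^{2-s}+C\nu^2\|\Pi_{>\omega}g\|.$$

Taking $\nu=M\omega$ with $M$ large gives the last condition of (15). ∎

Next we show that the graph disperses every rough feature incorrectly. Let

$$\mathcal D_tg=e^{\mathrm it\mathbf L_n}P_ng-P_ne^{\mathrm it\mathcal L}g.$$

**Lemma 7.** For each $A$ there are $\eta\in(0,1)$ and $\omega_0,c,C>0$ with the following property. Suppose that $t\ge1$, $\omega\ge\omega_0$ and $t\epsilon^2\omega^4=\eta$. If $g$ is deterministic and $(s,\omega,A)$-rough, then

$$\|\mathcal D_tg\|_n\ge c\,\omega^{-s}$$

with probability at least $1-C\epsilon^{1/3}$.

**Proof.** Note that $\epsilon\omega^2\le1$. Put $a=\omega^{-s}$ and

$$\chi(\lambda)=e^{-\lambda/\omega^2}-e^{-2\lambda/\omega^2},\qquad u=\chi(\mathcal L)g,\qquad u_\theta=e^{\mathrm i\theta\mathcal L}u.$$

*Step 1: the size of $u$.* We have $0\le\chi(\lambda)\le(\lambda/\omega^2)e^{-\lambda/\omega^2}$. Since $s<2$, summing (15) over dyadic bands gives $\|u\|_{H^j}\le C_j\omega^ja$ for all $j\ge0$.

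Define $b$ by $b^s=2A^2$. By (15), the part of $g$ with $\omega^2<1+\lambda\le b^2\omega^2$ has norm at least $a/(2A)$. On this band, $\lambda\chi(\lambda)\ge c\omega^2$. Thus, for all $\theta$,

$$N_j(u_\theta)\le C_j\omega^ja,\qquad\|\mathcal Lu_\theta\|\ge c\omega^2a.\tag{17}$$

*Step 2: the error on $u$.* We work on $\Omega_n$, with inner products linear in the first argument. The vector $\mathbf e_\theta=\mathcal D_\theta u$ satisfies $\mathbf e_0=0$ and $\mathbf e_\theta'=\mathrm i\mathbf L_n\mathbf e_\theta+\mathrm iRu_\theta$. Therefore $\varphi(\theta)=\langle\mathbf e_\theta,P_nu_\theta\rangle_n$ satisfies

$$\varphi'(\theta)=\mathrm i\langle Ru_\theta,P_nu_\theta\rangle_n+\mathrm i\langle\mathbf e_\theta,Ru_\theta\rangle_n.\tag{18}$$

For $0\le\theta\le t$, Proposition 4 and (17) give

$$\|Ru_\theta-\epsilon^2P_n\mathcal Vu_\theta\|_{H^{-1}_n}\le C\epsilon^2\omega^2a,\qquad\|P_nu_\theta\|_{H^1_n}+\|\mathbf e_\theta\|_{H^1_n}\le C\omega a,$$

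$$\|P_n\mathcal Vu_\theta\|_{H^1_n}\le C\omega^5a,\qquad\|\mathbf e_\theta\|_{H^{-1}_n}\le\int_0^t\|Ru_{\theta'}\|_{H^{-1}_n}\,d\theta'\le C\eta a/\omega.$$

By the first line, replacing $Ru_\theta$ by $\epsilon^2P_n\mathcal Vu_\theta$ in (18) costs at most $C\epsilon^2\omega^3a^2$. By the second, $|\langle\mathbf e_\theta,P_n\mathcal Vu_\theta\rangle_n|\le C\eta\omega^4a^2$. Proposition 4(b) and the form of $\mathcal V$ give

$$\langle P_n\mathcal Vu_\theta,P_nu_\theta\rangle_n=-\frac{\|\rho^{-1/2}\mathcal Lu_\theta\|^2}{2(d+4)}+\mathcal O(\omega^3a^2).$$

Combining these estimates with (17), we get

$$\operatorname{Im}\varphi'(\theta)\le-\epsilon^2\omega^4a^2\,(c-C\eta-C/\omega),$$

with constants independent of $\eta$. Fix $\eta$ small and $\omega_0$ large. Integrating gives $|\varphi(t)|\ge c\eta a^2/2$. Since $\|P_nu_t\|_n\le Ca$, there is a constant $c_1>0$ with

$$\|\mathcal D_tu\|_n\ge c_1a.\tag{19}$$

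*Step 3: from $u$ to $g$.* Let $Sh=\chi(\mathbf L_n)P_nh-P_n\chi(\mathcal L)h$. Then

$$\chi(\mathbf L_n)\mathcal D_tg-\mathcal D_tu=e^{\mathrm it\mathbf L_n}Sg-Se^{\mathrm it\mathcal L}g.\tag{20}$$

Let $h$ be either $g$ or $e^{\mathrm it\mathcal L}g$. Put $\tau_0=\epsilon^{4/3}$ and $h_0=e^{-\tau_0\mathcal L}h$. Dyadic summation of (15) gives $\|h-h_0\|\le C\epsilon^{2s/3}$. For $\tau\le1$, Duhamel's formula, Proposition 4(e) and (4) give, on $\Omega_n$,

$$\begin{aligned}\|e^{-\tau\mathbf L_n}P_nh_0-P_ne^{-\tau\mathcal L}h_0\|_n&\le\int_0^\tau\|e^{-(\tau-\theta)\mathbf L_n}Re^{-\theta\mathcal L}h_0\|_n\,d\theta\\&\le C\int_0^\tau\frac{\epsilon^2\|h\|_{H^1}}{\sqrt{\tau-\theta}\,(\theta+\tau_0)}\,d\theta\le C\epsilon.\end{aligned}$$

The last step uses $\theta+\tau_0\ge\epsilon\sqrt\theta$. Taking $\tau=\omega^{-2}$ and $\tau=2\omega^{-2}$, we obtain

$$\|Sh\|_n\le C\epsilon+\|P_n(h-h_0)\|_n+\|P_n\chi(\mathcal L)(h-h_0)\|_n.$$

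The last two terms have mean square at most $C\epsilon^{4s/3}$, whereas $a\ge\epsilon^{s/2}\ge\epsilon^{3/4}$. By Markov's inequality, $\|Sh\|_n\le c_1a/4$ for both choices of $h$, outside an event of probability $C\epsilon^{s/3}+Cn^{-9}\le C\epsilon^{1/3}$. Since $|\chi|\le1$, (19) and (20) then give $\|\mathcal D_tg\|_n\ge c_1a/2$. ∎

**Proof of the lower bound.** Let $f$ be a nonconstant input channel. Take $M,A$ from Lemma 6(i), and then $\eta,\omega_0$ from Lemma 7. Enlarge $\omega_0$ so that Lemma 6 applies. Set

$$t=\min\{\ell-1,\lfloor\eta\,\omega_0^{-4}\epsilon^{-2}\rfloor\},\qquad\omega=\Big(\frac{\eta}{t\epsilon^2}\Big)^{1/4},\qquad\nu=M\omega.$$

Then $t\ge1$, $\omega\ge\omega_0$ and $1/\omega\ge c\min\{1,\ell^{1/4}\epsilon^{1/2}\}$.

Consider the network of Example 1 with these parameters. Its first layer is implemented exactly. Since $3(w_1^t+\mathrm iw_2^t)(\lambda)=2+2\mathrm i+e^{\mathrm it\lambda}$, we have

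$$9\sum_{k=1}^2\|\mathbf x_k^{(\ell)}-P_nf_k^{(\ell)}\|_n^2=\|\mathcal D_t\,T_\nu(f)\|_n^2.$$

By Lemma 7, this is at least $c\,\omega^{-2}$ with probability $1-\mathcal O(\epsilon^{1/3})$. Hence $\operatorname{Err}(\ell,n)\ge c/\omega$. ∎

### D.3 Extension to Modulus Activations

We build $T_\nu$ by repeated folding, as in Telgarsky (2016). Let $h=\pi/\nu$, and let $J\ge0$ be the least integer with $\|f\|_\infty\le2^{J+1}h$. Apply $z\mapsto|z|$, followed by $z\mapsto|z-2^jh|$ for $j=J,\dots,0$.

For $j\ge1$, the $j$-th map sends $[0,2^{j+1}h]$ to $[0,2^jh]$ and preserves $\operatorname{dist}(z,2h\mathbb Z)$. The last map equals $h-\operatorname{dist}(z,2h\mathbb Z)$ on $[0,2h]$. So the result is $T_\nu(f)$. Since $\nu\le M\epsilon^{-1/2}$, this uses $\mathcal O(\log(1/\epsilon))$ layers, which is at most $\ell/2$ when $\ell\ge C\log(1/\epsilon)$. We can therefore repeat the preceding proof with $\lfloor\ell/2\rfloor$ in place of $\ell-1$.

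Now replace each identity activation by $z\mapsto|z+b|-b$, and let $b\to\infty$ with $n$ and $\ell$ fixed. The discrete features are bounded uniformly over samples, so they are eventually unchanged. The continuum features converge in $L^2(\mu)$, by induction and dominated convergence. The root-mean-square errors thus converge to those of the original network.

Finally, each subtracted constant can be absorbed into the next bias, and the last one cancels in the error. For large $b$ this gives a network with activations of the required form and error at least $c/\omega$. The proof of Theorem 2 is complete. ∎

## Appendix E. The Proof of Theorem 3

Apply Lemmas 6(ii) and 7 with $g=f_+$, $t=1$ and $\omega=\eta^{1/4}\epsilon^{-1/2}$. With probability $1-\mathcal O(\epsilon^{1/3})$,

$$\|\mathcal D_1f_+\|_n\ge c\,\omega^{-3/2}\ge c\,\epsilon^{3/4}.$$

The first layer is implemented exactly. The real and imaginary parts of $\mathcal D_1f_+$ are therefore the errors of the cosine and sine filters in the second layer. Since $z=z_+-(-z)_+$, the sum of the four output errors is at least $\|\mathcal D_1f_+\|_n$. ∎

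**Remark 8.** The event $\Omega_n$ does not depend on the network, so (14) also holds for normalized networks trained on the sample. Our lower bounds concern the $\epsilon$-graph implementation under (1), and do not rule out better algorithms. We leave open the exact worst-case rate when every activation must be a ReLU.
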